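# Simplifying the Convergence Proof of Low-Rank Zeroth-Order Optimization through Sign Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) optimizers perturb each parameter block by a product of two thin random matrices. The entries of this product are dependent, which complicates the convergence analysis. Wang et al. [1] prove convergence of their estimator, LR-Q-SPSA, by computing a fourth-order moment exactly within each block and then accounting for interactions between blocks. We show that both calculations can be dropped. Negating one row of a factor preserves the law and the norm of the perturbation, and this forces the relevant moment matrix to be diagonal. Crude bounds on a single entry and one descent inequality then finish the proof. We recover Theorem 4.4 of [1] with its assumptions, step-size range, and constants. The same argument reduces its finite-difference error term from cubic to quadratic in the dimension.

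## 1 Introduction

ZO optimizers fine-tune large models from loss values alone [2, 3]. Low-rank variants use perturbations of the form $UV^\top$ [4], and LQZO [1] applies them to the scales of a quantized model. The main theorem of [1] bounds the average squared gradient norm along the iterates of its base estimator. It allows any number of blocks, any common rank, and any symmetric unit-variance factor distributions with finite sixth moments.

The principal difficulty is to bound the estimator's second moment with a coefficient that is *linear* in the dimension. The proof in [1] classifies the coincidences among four rank indices, evaluates each class, bounds the resulting formula, and adds cross-block terms. It treats the estimator's bias separately.

We give a shorter proof based on symmetry. It has two steps and one by-product. (1) **Sign-flip moment bounds**: one observation removes every off-diagonal term, within and across blocks, so no exact moment beyond the second is needed. (2) **Direct descent**: the finite-difference error is kept as a scalar, so the estimator's bias never has to be analyzed. (3) **A smaller error floor**: the resulting finite-difference term is smaller than that of [1] by at least a factor of the dimension.

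## 2 Related Work

**Zeroth-order Optimization.** Summing a smoothness inequality along the iterates is the standard route to nonconvex ZO guarantees [5]. Ye [6], for example, inserts the scalar finite-difference remainder directly into that inequality for Gaussian directions, and we do the same. Duchi et al. [7] isolate a bound on $\mathbb E\|\langle g,w\rangle w\|^2$ as a condition on the random direction $w$. Ma and Huang [8] bound this quantity for arbitrary isotropic directions. Their bound is too weak for the present theorem (Sec. 3).

**Low-Rank Perturbations.** The estimator studied here originates in LOZO [4], whose convergence theorem takes one factor Gaussian and the other with orthogonal columns. Exact variances and convergence results are also available for a three-factor perturbation [9] and for two Gaussian factors [10]. The latter work uses the same normalization as ours. For general symmetric factors and several blocks, the only proof we know is that of [1, App. G].

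**Sign Symmetry.** Invariance of weight perturbations under row and column sign changes is the basis of Flipout [11]. GRZO [12] uses such signs to construct isotropic, decorrelated ZO directions. Bounding even moments by counting pairings is the classical argument for Khintchine's inequality.

**Our Contribution.** These tools are not new. Our observation is that sign flips also fix the *norm* of a low-rank perturbation. They therefore dispose of the norm-weighted moment that accounts for most of the work in [1]. The proof invokes no result from the papers above.

## 3 Rethinking the Second-Moment Bound

Let $w\in\mathbb R^d$ be a random direction with $\mathbb E[ww^\top]=I$. To allow step sizes of order $1/(Ld)$, the descent argument needs

$$\mathbb E\big[\langle g,w\rangle^2\|w\|^2\big]\le O(d)\,\|g\|^2\qquad\text{for all }g\in\mathbb R^d. \tag{1}$$

General-purpose estimates miss this order. The pointwise Cauchy–Schwarz inequality gives the coefficient $\mathbb E\|w\|^4\ge d^2$. The coefficient in [8, Thm. 2.2] is at least $d+\operatorname{Var}\|w\|^2$. For $w=\operatorname{vec}(uv^\top)$ with Gaussian $u\in\mathbb R^m$ and Rademacher $v\in\mathbb R^n$, that quantity equals $(2n+1)d$. This leads to the question:

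*How much of the product structure does (1) require?*

The left side of (1) is the quadratic form of $\mathbb E[\|w\|^2ww^\top]$. Each diagonal entry of this matrix is a sum of $d$ fourth-order moments, so it already has the right size. It is therefore enough to know that the matrix is diagonal, and symmetry shows this without calculation.

## 4 Methodology

We first recall the estimator, then normalize it, and finally state the convergence results. The proofs are in App. A.

### 4.1 Preliminaries

The parameters consist of $\mathcal K$ matrices of shapes $m_k\times n_k$. In [1] these are the quantization scales. We list their entries in one vector $x\in\mathbb R^d$, so that the aggregated Frobenius norm becomes the Euclidean norm. With $m=\max_k m_k$ and $n=\max_k n_k$,

$$d=\sum_{k=1}^{\mathcal K}m_kn_k\le \mathcal Kmn .$$

The objective is $f(x)=\mathbb E_{\mathcal B}\,\mathcal L(x;\mathcal B)$, where $\mathcal B$ is a mini-batch.

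At each step, LR-Q-SPSA draws factors $U_k\in\mathbb R^{m_k\times r}$ and $V_k\in\mathbb R^{n_k\times r}$. The blocks $Z_k=U_kV_k^\top$ form a perturbation $Z\in\mathbb R^d$. From a fixed $x_0$, with radius $\mu>0$ and step size $\eta>0$, the update is

$$x_{t+1}=x_t-\eta\,\frac{\mathcal L(x_t+\mu Z;\mathcal B_t)-\mathcal L(x_t-\mu Z;\mathcal B_t)}{2\mu}\cdot\frac Zr. \tag{2}$$

### 4.2 Normalized Perturbations

Put $w=Z/\sqrt r$ and $h=\mu\sqrt r$. A step from $x$ becomes

$$x^+=x-\eta\,s\,w,\qquad s=\frac{\mathcal L(x+hw;\mathcal B)-\mathcal L(x-hw;\mathcal B)}{2h}. \tag{3}$$

This is an ordinary two-point update. The block structure now appears only in the law of $w$.

### 4.3 Convergence Analysis

The assumptions are those of [1].

**Assumption 4.1 (Smoothness).** *Each $\mathcal L(\cdot\,;\mathcal B)$ is differentiable and has an $L$-Lipschitz gradient.*

**Assumption 4.2 (Stochastic Gradients).** *For all $x$,*

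$$\mathbb E_{\mathcal B}\nabla\mathcal L(x;\mathcal B)=\nabla f(x),\qquad \mathbb E_{\mathcal B}\|\nabla\mathcal L(x;\mathcal B)-\nabla f(x)\|^2\le\sigma^2 .$$

*Each mini-batch is drawn independently of the past.*

**Assumption 4.3 (Factors).** *At each step, the $2\mathcal K$ factors are drawn from fixed laws, independently of one another, of the mini-batch, and of the past. Each factor has i.i.d. symmetric entries with variance one and finite sixth moment.*

For $q\in\{4,6\}$, define

$$\nu_{q,k}=\mathbb E\big[[U_k]_{11}^q\big]\,\mathbb E\big[[V_k]_{11}^q\big],\qquad \nu_q=\max_k\nu_{q,k}\ge1 .$$

**Theorem 4.4 (Convergence).** *Suppose that Asms. 4.1 to 4.3 hold, that $f^*=\inf f>-\infty$, and that $0<\eta\le 1/(8L\nu_4d)$. Then, for every $T\ge1$, the iterates (2) satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2[f(x_0)-f^*]}{\eta T}+(3\nu_4+\nu_6)L^2\mu^2rd^2+6L\eta\nu_4d\sigma^2. \tag{4}$$

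The theorem of [1] is stated in terms of two moment constants. As specified in [1, App. G.2], these are any numbers with

$$C_1\ge\max_k\,(\nu_{6,k}+15\nu_{4,k}+15),\qquad C_2\ge\max\{\nu_4,3\}. \tag{5}$$

**Corollary 4.5 (Theorem 4.4 of [1]).** *Suppose that Asms. 4.1 to 4.3 hold and that $f^*>-\infty$. Set*

$$A_\mu=C_1L^2\mu^2\mathcal K^3m^3n^3r,\qquad C_1'=2A_\mu+4C_2\mathcal Kmn\sigma^2,\qquad C_2'=4C_2\mathcal Kmn .$$

*If $0<\eta\le1/(2LC_2')$, then for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4[f(x_0)-f^*]}{\eta T}+2A_\mu+2L\eta C_1'. \tag{6}$$

## 5 Discussion

**Comparison of the Proofs.** Both proofs use the Taylor remainder bound, reduce norm moments to moments of one entry, and end by telescoping. Tab. 1 lists the differences.

Table 1: Steps of the original proof and their replacements. Equation numbers refer to [1].

| Step in [1] | Present proof |
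|---|---|
| Covariance calculation (Thm. G.1) | A sign flip |
| Exact four-index expansion for one block, and its bound (Eqs. 23–24) | The same sign flip |
| Cross-block calculation (Eqs. 27–28) | Not needed |
| Exact sixth moment of an entry, then bounds within and across blocks (Eq. 21) | A count of pairings and AM–GM |
| Bound on the bias vector (Eq. 19) | Not needed |

The last row also explains the smaller error floor. Let $e$ be the scalar finite-difference error. Bounding the squared norm of the bias $\mathbb E[ew]$ by $\mathbb E[e^2\|w\|^2]$ costs order $d^3$. In the descent inequality, however, this error appears as $e\langle\nabla f,w\rangle$, and $\langle\nabla f,w\rangle$ has mean square $\|\nabla f\|^2$. That term therefore costs only $\mathbb E[e^2]$, which is of order at most $d^2$.

**Role of the Sixth Moment.** The remaining sixth-moment estimate reflects a real requirement. Take $d=r=1$, the noiseless loss $f(x)=x^2+x|x|/2\ge0$, and $x_0=0$. Then $f'$ is $3$-Lipschitz and $f'(x_1)=x_1=-\eta\mu|w|^3/2$. Thus $\mathbb E|f'(x_1)|^2$ is finite exactly when $\mathbb E w^6$ is.

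**Dependent Entries.** App. A uses independence *within* a factor only to ensure that negating one row or one column preserves the factor's law. Theorem 4.4 therefore also holds for mutually independent factors with this invariance whose entries are identically distributed, with variance one and finite sixth moment. This includes rescaled uniformly random matrices with orthonormal columns, which Asm. 4.3 does not cover.

## 6 Conclusion

The convergence theorem for LR-Q-SPSA follows from sign flips, crude bounds on one entry, and a single descent inequality. This proof needs no exact fourth-order formula and no cross-block calculation, and it improves each term of the original bound.

**Limitations.** As in [1], the guarantee assumes fresh factors, a common rank, and no clipping. We do not recover the exact single-block identity, which [1] also uses to compare factor distributions. We do not claim that the $d^2$ error floor is optimal.

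## A Proof

By Asm. 4.3, negating one row or one column of a factor preserves the joint law of all the factors. An integrable quantity that changes sign under such a flip therefore has mean zero.

### A.1 Moments of the Perturbation

**Lemma A.1 (Sign-Flip Moment Bounds).** *Under Asm. 4.3,*

$$\mathbb E[ww^\top]=I,\qquad \mathbb E\big[\|w\|^2ww^\top\big]\preceq3\nu_4d\,I,\qquad \mathbb E\|w\|^4\le3\nu_4d^2,\qquad \mathbb E\|w\|^6\le15\nu_6d^3 .$$

*Proof.* **One coordinate.** A coordinate of $w$ has the form

$$w_p=\frac{\xi_1+\dots+\xi_r}{\sqrt r},\qquad \xi_\ell=[U_k]_{i\ell}[V_k]_{j\ell}.$$

Negating column $\ell$ of $U_k$ negates $\xi_\ell$ alone. Hence a product $\xi_{\ell_1}\cdots\xi_{\ell_q}$ has mean zero unless its $q$ positions can be split into pairs carrying equal indices. For $q=2$, this gives $\mathbb Ew_p^2=1$.

There are $3$ pairings for $q=4$ and $15$ for $q=6$. Each admits $r^{q/2}$ index tuples, and each product has mean at most $\nu_q$ by AM–GM. Thus $\mathbb Ew_p^4\le3\nu_4$ and $\mathbb Ew_p^6\le15\nu_6$.

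By AM–GM again, any product of two squared coordinates has mean at most $3\nu_4$, and any product of three has mean at most $15\nu_6$. Summing such products gives both norm bounds, as well as $\mathbb E[\|w\|^2w_p^2]\le3\nu_4d$.

**Two coordinates.** Let $p\ne p'$. Some row or column of some $Z_k$ contains position $p$ but not $p'$, because the row and the column through $p$ meet only at $p$. Negate it by negating the corresponding row of $U_k$ or $V_k$. This fixes $\|w\|$ and changes the sign of $w_pw_{p'}$, so

$$\mathbb E[w_pw_{p'}]=\mathbb E\big[\|w\|^2w_pw_{p'}\big]=0 .$$

Both matrices in the statement are therefore diagonal, and their diagonal entries were handled above. □

### A.2 Convergence by Direct Descent

*Proof of Thm. 4.4.* Integrating along a segment shows that any $\phi$ with an $L$-Lipschitz gradient satisfies

$$|\phi(x+y)-\phi(x)-\langle\nabla\phi(x),y\rangle|\le\tfrac L2\|y\|^2. \tag{7}$$

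This applies to each $\mathcal L(\cdot\,;\mathcal B)$. It also applies to $f$, since $\nabla f=\mathbb E_{\mathcal B}\nabla\mathcal L$.

Fix $x$ and consider the step (3). Write

$$g=\nabla f(x),\qquad a=\langle g,w\rangle,\qquad b=\langle\nabla\mathcal L(x;\mathcal B),w\rangle,\qquad e=s-b .$$

Applying (7) to $\mathcal L(\cdot\,;\mathcal B)$ with $y=\pm hw$ gives $|e|\le\frac{Lh}2\|w\|^2$. Applying it to $f$ gives

$$\begin{aligned}
\frac{f(x^+)-f(x)}\eta&\le-a(b+e)+\frac{L\eta}2(b+e)^2\|w\|^2\\
&\le\Big(-ab+\frac{a^2}8\Big)+L\eta\,b^2\|w\|^2+e^2\big(2+L\eta\|w\|^2\big),
\end{aligned} \tag{8}$$

where we used $-ae\le a^2/8+2e^2$ and $(b+e)^2\le2b^2+2e^2$.

Since $\mathcal B$ and $w$ are independent, Asm. 4.2 and Lemma A.1 control the means of the three terms:

$$\begin{aligned}
\mathbb E\Big[-ab+\frac{a^2}8\Big]&=-\frac78\|g\|^2,\\
L\eta\,\mathbb E\big[b^2\|w\|^2\big]&\le3L\eta\nu_4d\,(\|g\|^2+\sigma^2)\le\frac38\|g\|^2+3L\eta\nu_4d\sigma^2,\\
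\mathbb E\big[e^2(2+L\eta\|w\|^2)\big]&\le\frac{L^2h^2d^2}4\,(6\nu_4+15L\eta d\,\nu_6)\le\frac{L^2h^2d^2}2\,(3\nu_4+\nu_6).
\end{aligned}$$

The last two lines use $L\eta d\le L\eta\nu_4d\le1/8$. Adding the three lines and substituting $h^2=\mu^2r$ yields

$$\mathbb Ef(x^+)\le f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2R,\qquad R=(3\nu_4+\nu_6)L^2\mu^2rd^2+6L\eta\nu_4d\sigma^2. \tag{9}$$

The mini-batch and factors at step $t$ are independent of the past, so (9) holds conditionally with $x=x_t$. By induction and $f\ge f^*$, every $\mathbb Ef(x_t)$ is finite. Take total expectations, sum over $t=0,\dots,T-1$, and use $\mathbb Ef(x_T)\ge f^*$. Dividing by $\eta T/2$ gives (4). □

### A.3 Recovering the Original Constants

*Proof of Cor. 4.5.* By (5), we have $\nu_4\le C_2$, $3\nu_4\le C_1$, and $\nu_6\le C_1$. Since $d\le\mathcal Kmn$,

$$\eta\le\frac1{2LC_2'}=\frac1{8LC_2\mathcal Kmn}\le\frac1{8L\nu_4d},$$

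so Thm. 4.4 applies. The first term of (4) is half the first term of (6). The other two satisfy

$$(3\nu_4+\nu_6)L^2\mu^2rd^2\le\frac{2A_\mu}{\mathcal Kmn}\le2A_\mu,\qquad 6L\eta\nu_4d\sigma^2\le8L\eta C_2\mathcal Kmn\sigma^2\le2L\eta C_1' .$$

This proves (6). □
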